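# SIMULATED ANNEALING AT THE ROBBINS–MONRO RATE

Claude

*Autonomous unpublished manuscript*

Gradient algorithms with simulated Gaussian noise find the global minimum of a potential on $\mathbb R^d$, but only at the weak convergence rate $1/\ln n$. We set the Gaussian variables to zero below a slowly growing threshold. The algorithm still anneals, and at the global minimum it satisfies the central limit theorem of the algorithm without simulated noise, up to the optimal rate $1/n$. The noise remains independent and can be chosen once for all potentials. In expectation, every rate $n^{-o(1)}$ can be reached, and we prove that no independent noise reaches a polynomial rate for all potentials.

## 1. Introduction

To minimize a function $V:\mathbb R^d\to\mathbb R$ whose gradient is observed with an error $\eta_{n+1}$, one uses the recursion

$$Z_{n+1}=Z_n-\gamma_n[\nabla V(Z_n)+\eta_{n+1}]+\zeta_{n+1}.\tag{1.1}$$

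The user chooses the gains $\gamma_n$ and simulates the independent random vectors $\zeta_n$.

Pelletier [15] compared two regimes. When $\zeta=0$, the algorithm is *weakly disturbed*. It may converge to any local minimum $z^*$, and $V(Z_n)-V(z^*)$ is then of order $1/n$ for the best gains. When $\zeta_n$ is a sufficiently large Gaussian noise, (1.1) is the *simulated annealing algorithm* of Kushner [10] and Gelfand and Mitter [7]. It converges in probability to the global minima, but $V(Z_n)-\inf V$ is at best of order $1/\ln n$; see also Yin [19]. Pelletier asked for ways to accelerate this algorithm.

We determine how far it can be accelerated by changing only the law of the simulated noise.

### 1.1. *The weak convergence rate*

We show that (1.1) can have the global behavior of the second regime together with the rate of the first.

Suppose that one unit of time of the annealing diffusion, at inverse temperature $\beta$, is simulated with $m$ standard Gaussian vectors, where $1\ll m\ll\beta$. When the algorithm climbs out of a well, these vectors have size of order $\sqrt{\beta/m}$. Their typical values, of order $1$, are useless for climbing. They only keep the algorithm at distance $\beta^{-1/2}$ from the minimum. We therefore discard every vector of norm less than a threshold $u$, with

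$$1\ll u\ll\sqrt{\beta/m}.$$

The new noise has the same large deviations as the Gaussian noise, but most of the time it is exactly zero.

Theorem 1 says that the resulting algorithm anneals under the usual condition on the cooling constant. Theorem 2 says that, $z^*$ being the *global* minimum, we can obtain

$$\sqrt n\,(Z_n-z^*)\Rightarrow\mathscr N(0,\Sigma)$$

without any conditioning. Here $\Sigma$ is the covariance of the Robbins–Monro algorithm. The efficiency of Polyak–Ruppert averaging carries over as well.

Fast global convergence has been obtained by other means. Dippon [3] combines stochastic approximation with a nonparametric estimate of $V$. Dong and Tong [4] and Kontoyiannis and Meyn [9] combine Langevin exploration with gradient descent, and select states by comparing values of $V$. Chow, Yang and Zhou [1] alternate diffusion and descent in order to visit many minima; the pauses used below resemble their descent phases. In Maryak and Chin [12] and Miclo [13], the noise itself depends on the values of $V$. Our algorithm never evaluates $V$, stores only $Z_n$, and uses a noise independent of the past. Heavy-tailed Lévy noise shares these features, but it does not select the global minimum [14].

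### 1.2. *The rate in expectation*

Rare excursions do not affect weak convergence, but they do affect $E[V(Z_n)-\inf V]$. The bound given in [15] is of order $1/\ln n$. Theorem 3 replaces it by $n^{-e_n}$, for any prescribed sequence $e_n\to0$.

Theorem 4 shows that this is optimal. Take any gains tending to zero with divergent sum, and any independent noise. If (1.1) has a polynomial rate in expectation for $V(z)=\|z\|^2/2$, then it fails to find the global minimum of some smooth double-well potential. The same theorem shows that Gaussian noise cannot pass the barrier $1/\ln n$, whatever its variances.

## 2. Main results

### 2.1. *The algorithm*

Following [15], we split the observation error into a noise $(\varepsilon_n)$ and a residual term $(r_n)$:

$$Z_{n+1}=Z_n+\gamma_n[-\nabla V(Z_n)+r_{n+1}]+\sigma_n\varepsilon_{n+1}+\zeta_{n+1},\qquad n\ge1.\tag{2.1}$$

The initial value $Z_1$ is deterministic. All sequences are adapted to a filtration $(\mathscr F_n)$, and $\zeta_{n+1}$ is independent of $\mathscr F_n$.

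**(A1) Assumptions about the function $V$.**

(i) $V$ is differentiable, $\nabla V$ is globally Lipschitz, and $V(z)\to\infty$ as $\|z\|\to\infty$.

(ii) $\liminf_{\|z\|\to\infty}\|\nabla V(z)\|^2/V(z)>0$.

(iii) $\{\nabla V=0\}$ is a finite union of sets, each connected by Lipschitz paths.

The depth of $V$, in the sense of Hajek [8], is

$$\Lambda=\sup_z\ \inf_\varphi\ \big[\max V\circ\varphi-V(z)\big]<\infty,$$

where $\varphi$ ranges over the continuous paths from $z$ to $\operatorname{Argmin}V$.

**(A2) Assumptions about the gains and the disturbances.**

(i) $\gamma_n=\gamma_0n^{-\alpha}$ and $v(n):=\gamma_n/\sigma_n^2=v_0n^b$, with $0<\alpha\le1$ and $\gamma_0,v_0,b>0$.

(ii) $E(\varepsilon_{n+1}|\mathscr F_n)=0$, and $E(\|\varepsilon_{n+1}\|^p|\mathscr F_n)\le C_p$ for every $p\geq 1$.

(iii) $\|r_{n+1}\|$ is bounded by a deterministic sequence which is $o(v(n)^{-1/2})$.

To define the simulated noise, set

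$$s_n=\sum_{j<n}\gamma_j,\qquad N(t)=\min\{n:\ s_n\ge t\}.$$

We use an increasing sequence of integers $(t_k)$, of one of two kinds.

- In the *full schedule*, $t_k=k$.
- In a *sparse schedule*, $(t_k)$ enumerates the blocks $\{T_j+i:\ 0\le i\le\ln j\}$, $j\ge1$. Here the $T_j$ are integers with $T_1\ge2$ and $T_{j+1}\ge2T_j$.

The period $[t_k,t_{k+1}]$, or its index $k$, is *active* if $t_{k+1}=t_k+1$. Otherwise it is a *pause*. We define $k(n)$ by $N(t_{k(n)})\le n<N(t_{k(n)+1})$.

Let $(\xi_{k,i})$ be independent standard Gaussian vectors. With each active period $k$ we associate the $m_k$ *kicks*

$$\sqrt{\frac{2}{m_k\beta_k}}\ \xi_{k,i}\,1_{\{\|\xi_{k,i}\|>u_k\}},\qquad1\le i\le m_k.\tag{2.2}$$

The vector $\zeta_n$ is the sum of the kicks for which $N(t_k+i/m_k)=n$.

**(A3) Assumptions about the simulated noise.**

(i) $\beta_k\to\infty$ and $\sup_{k\le l\le2k}|\beta_l/\beta_k-1|\to0$.

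(ii) $\limsup\beta_k/\ln k<1/\Lambda$, with $1/0=\infty$.

(iii) $m_k\to\infty$, $u_k\ge1$ and $m_ku_k^2=o(\beta_k)$.

COMMENTS ON THE ASSUMPTIONS. (a) Condition (A1)(iii) holds if $V$ has finitely many critical points. Given (i) and (ii), it also holds if $V$ is analytic. It implies that there are finitely many critical values.

(b) The Robbins–Monro algorithm corresponds to $\sigma_n=\gamma_n$ and $r_n=0$.

(c) No knowledge of $V$ is needed. One may take, for large $k$,

$$\beta_k=\frac{\ln k}{\ln\ln k},\qquad m_k=\lceil\ln\ln k\rceil,\qquad u_k=\frac{\sqrt{\beta_k}}{m_k}.$$

This choice satisfies (A3) for every $V$, as well as (A4)(ii) below.

### 2.2. *Annealing and weak convergence rate*

**THEOREM 1 (Annealing).** *Under* (A1)–(A3), *for every $r>0$,*

$$\limsup_{n\to\infty}\frac1{\beta_{k(n)}}\ln P\big(V(Z_n)-\inf V\ge r\big)\le-r.$$

REMARKS. (a) This is the exponent of the Gibbs measure at inverse temperature $\beta_{k(n)}$. For the annealing diffusion, see Márquez [11].

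(b) The proof uses the simulated noise only through its independence, its moments and the approximation (3.5). It therefore applies to the usual noise $\zeta_{n+1}=(2\gamma_n/\beta_{k(n)})^{1/2}\xi_{n+1}$ too. For that noise, with $\beta_k\sim c\ln k$, $\alpha>1/2$ and $V$ nondegenerate, Tang and Zhou [18] obtain the exponent $\min\{r,(1/c-\Lambda)/2\}$.

**(A4) Additional assumptions.**

(i) $\operatorname{Argmin}V=\{z^*\}$, $V$ is of class $C^3$ near $z^*$, and the smallest eigenvalue $\lambda$ of $H=D^2V(z^*)$ is positive.

(ii) $p_k:=m_kP(\|\xi_{k,1}\|>u_k)=o((\ln k)^{-2})$.

(iii) If $\alpha=1$, the schedule is sparse and $2\lambda\gamma_0>b$.

We say that the observation noise has *covariance $\Gamma$ at $z^*$* if $\Gamma$ is positive definite and

$$\|E(\varepsilon_{n+1}\varepsilon_{n+1}^T|\mathscr F_n)-\Gamma\|\le\omega(\|Z_n-z^*\|+1/n)$$

for a deterministic function $\omega$ tending to $0$ at $0$.

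**THEOREM 2 (Weak convergence rate at the global minimum).** *Assume* (A1)–(A4).

(i) *If the observation noise has covariance $\Gamma$ at $z^*$, then*

$$\sqrt{v(n)}\,(Z_n-z^*)\Rightarrow\mathscr N(0,\Sigma),\qquad H\Sigma+\Sigma H-2\kappa\Sigma=\Gamma,$$

*where $\kappa=0$ if $\alpha<1$ and $\kappa=b/(2\gamma_0)$ if $\alpha=1$.*

(ii) *Assume in addition that $\sigma_n=\gamma_n$, $r_n=0$, $1/2<\alpha<1$, and that the schedule is sparse with $T_{j+1}\ge T_j^2$. Then*

$$\sqrt n\Big(\frac1n\sum_{j=1}^nZ_j-z^*\Big)\Rightarrow\mathscr N(0,H^{-1}\Gamma H^{-1}).$$

(iii) *If instead the gradient is known exactly, that is, $\varepsilon_n=r_n=0$, and if $\alpha<1$, then $n^a(Z_n-z^*)\to0$ in probability for every $a>0$.*

REMARKS. (a) For $\sigma_n=\gamma_n=\gamma_0/n$ with $2\lambda\gamma_0>1$, part (i) shows that $n[V(Z_n)-\inf V]$ converges weakly. This is the optimal rate of the weakly disturbed algorithm. Part (ii) reaches the same rate with no tuning to $V$, and with the covariance that is optimal for convex problems [16].

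(b) When $\Gamma$ is the identity and $\alpha<1$, part (i) gives $4v(n)[V(Z_n)-\inf V]\Rightarrow\chi^2(d)$. This is the limit found in [15] for simulated annealing, but $v(n)$ is now a power of $n$ instead of a logarithm.

(c) Thresholding does not shorten the time needed to cross a barrier. The sparse schedules lengthen it: when $\alpha=1$, and in part (ii), $k(n)$ is at most a power of $\ln\ln n$. These two limits are therefore approached very slowly. The rates $n^{-\alpha}$ with $\alpha<1$ need no pauses.

### 2.3. *Convergence rate in expectation*

We use the Łojasiewicz inequality

$$\|\nabla V\|^2\ge c\,(V-\inf V)^\mu\quad\text{near }\operatorname{Argmin}V,\quad\text{for some }c>0,\ \mu\ge1.\tag{2.3}$$

It holds when the global minima are nondegenerate, and when $V$ is analytic.

**THEOREM 3 (Every subpolynomial rate is reached).** *Let $\alpha<1$, use the full schedule, and let $e_n\to0$. There is a choice of $(\beta_k,m_k,u_k)$, depending only on $(e_n)$ and $(\gamma_n)$, such that under* (A1), (A2) *and* (2.3),

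$$E[V(Z_n)-\inf V]=O(n^{-e_n}).$$

*This choice satisfies* (A3) *and* (A4)(ii) *for every $V$.*

**THEOREM 4 (No polynomial rate is reached).** *Let $\gamma_n>0$ satisfy $\gamma_n\to0$ and $\sum\gamma_n=\infty$. Let $(\zeta_n)$ be any sequence of independent random vectors, fix $Z_1$, and consider*

$$Z_{n+1}=Z_n-\gamma_n\nabla V(Z_n)+\zeta_{n+1}.$$

*Suppose that for $V(z)=\|z\|^2/2$ there is an $a>0$ such that*

$$P(\|Z_n\|>\delta)=O(n^{-a})\qquad\text{for every }\delta>0.\tag{2.4}$$

*Then there is a smooth $V$ satisfying* (A1), *with three critical points, all nondegenerate, and a unique global minimum $z^*$, for which $Z_n$ does not converge to $z^*$ in probability. Its depth $\Lambda$ can be taken arbitrarily small.*

REMARKS. (a) By Markov's inequality, a polynomial rate in expectation implies (2.4). Hence Theorem 3 cannot be improved to a polynomial rate. This remains true if the exponent may depend on $V$ and an upper bound on $\Lambda$ is known.

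(b) Suppose that the $\zeta_n$ are Gaussian, with arbitrary covariances. For the quadratic potential, $Z_n$ is then Gaussian, so $(\ln n)\|Z_n\|^2\to0$ in probability implies (2.4). Thus the noise in Theorem 2 has to be non-Gaussian.

## 3. Proofs

Section 3.1 states two preliminary results, proved in Sections 3.2 and 3.3. Theorems 1 to 4 are proved in Sections 3.4 to 3.7. Until Section 3.7 we assume (A1)–(A3) and $\inf V=0$. The letter $C$ denotes a generic constant.

### 3.1. *Preliminary results*

Set $Y_k=Z_{N(t_k)}$ and $\mathscr G_k=\mathscr F_{N(t_k)}$.

We say that nonnegative numbers $x_k$ have *exponent at least $c$* if $\limsup\beta_k^{-1}\ln x_k\le-c$. They have *exponent at most $c$* if $\liminf\beta_k^{-1}\ln x_k\ge-c$. They are *negligible* if their exponent is at least $c$ for every $c$. Bounds on conditional probabilities are understood to hold uniformly on the stated event. Put

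$$q(a)=\liminf_{k\to\infty}\,-\beta_k^{-1}\ln P(V(Y_k)>a).$$

#### 3.1.1. *The behavior during one period*

Let $\Phi$ be the time-one map of the equation $\dot z=-\nabla V(z)$. A *$\delta$-chain* is a sequence $(x_i)$ with $\|x_{i+1}-\Phi(x_i)\|\le\delta$. Define the Freidlin–Wentzell cost [6]

$$I(x,y)=\inf\Big\{\frac14\int_0^1\|\dot\varphi+\nabla V(\varphi)\|^2:\ \varphi(0)=x,\ \varphi(1)=y\Big\}.$$

Adding affine functions to paths shows that $I$ is continuous and that $I(x,y)\le C\|y-\Phi(x)\|^2$. By Gronwall's lemma, $I(x,y)=0$ only if $y=\Phi(x)$. Reversing the path shows that

$$J(x,y):=V(x)+I(x,y)\quad\text{is symmetric.}\tag{3.1}$$

In particular, $V(y)-V(x)\le I(x,y)$ and $J(x,\Phi(x))=V(x)$.

For an integer $t$ and $\theta\in[0,1]$, set

$$w_t(\theta)=\sum_{N(t)<j\le N(t+\theta)}\zeta_j,$$

$$M_t=\gamma_{N(t)}+\max_{N(t)\le n<N(t+1)}\Big\|\sum_{j=N(t)}^{n}(\sigma_j\varepsilon_{j+1}+\gamma_jr_{j+1})\Big\|.$$

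**LEMMA 5.** *Let $\mathscr K$ be a compact set.*

(i) *Let $x,y\in\mathbb R^d$ and $\epsilon>0$. For every small $\rho>0$ and all large active $k$, on $\{\|Y_k-x\|<\rho\}$,*

$$\big|\beta_k^{-1}\ln P(\|Y_{k+1}-y\|<\rho\,|\mathscr G_k)+I(x,y)\big|\le\epsilon.$$

(ii) *For each $\delta>0$ there is a $\delta'>0$ with the following property, for large $t$. Suppose that $Z_{N(t)}\in\mathscr K$, and that $w_s=0$ and $M_s\le\delta'$ for all integers $s\in[t,t')$. Then $(Z_{N(s)})_{t\le s\le t'}$ is a $\delta$-chain, and*

$$V(Z_n)\le V(Z_{N(t)})+\delta\qquad\text{for }N(t)\le n\le N(t').$$

*During a pause $k$, on $\{Y_k\in\mathscr K\}$, these conclusions fail with negligible conditional probability.*

(iii) *Fix $a>0$ and $i\ge1$. On $\{Y_k\in\mathscr K\}$, the conditional probability that $V(Z_n)\ge V(Y_k)+a$ for some $n\in[N(t_k),N(t_{k+i})]$ has exponent at least $a$.*

(iv) *$\sup_nE\|Z_n\|^4<\infty$, and $q(a)\to\infty$ as $a\to\infty$.*

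#### 3.1.2. *Excursions above a level*

Fix $\Lambda'>\Lambda$ with $\limsup\Lambda'\beta_k/\ln k<1$. Then $S_k:=\lfloor e^{\Lambda'\beta_k}\rfloor=o(k)$.

Let $r>0$ be a regular value of $V$, and let $R>r$ exceed every critical value. Set

$$G=\{V\le r\},\qquad O=\{r<V<R\},\qquad K=\overline O,\qquad D=\{V\le R\},$$

$$\tau_k=\sup\{i\ge0:\ Y_{k+1},\dots,Y_{k+i}\in O\}.$$

**PROPOSITION 6.** (i) *For every $\Lambda''>\Lambda$, the probability $P(\tau_k\ge e^{\Lambda''\beta_k}|\mathscr G_k)$ is negligible on $\{Y_k\in D\}$.*

(ii) *There is a $g>0$ such that, on $\{Y_k\in G\}$,*

$$E(\tau_k\wedge S_k|\mathscr G_k)\le\exp\big(-\beta_k[\max\{r-V(Y_k),g\}-o(1)]\big).$$

The algorithm is far from the annealing diffusion in total variation, so the Girsanov comparison of [15] is not available. Instead, we compare the numbers of entrances into and exits from a suitable set, on the logarithmic scale. This idea is related to the max balance equations that Puhalskii [17] uses for invariant measures.

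### 3.2. *Proof of Lemma 5*

Let $\Psi(x,w)$ be the solution of

$$\varphi(\theta)=x-\int_0^\theta\nabla V(\varphi)+w(\theta),\qquad0\le\theta\le1.$$

The map $\Psi$ is Lipschitz for the uniform norm. By Gronwall's lemma, $\|Z_n\|\le C(1+\|Z_{N(t)}\|+\|w_t\|_\infty+M_t)$ for $N(t)\le n\le N(t+1)$. We compare the sum of the gradient terms with an integral and apply Gronwall's lemma again. For large $t$, this gives

$$\sup_{\theta\le1}\|Z_{N(t+\theta)}-\Psi(Z_{N(t)},w_t)(\theta)\|\le CM_t+C\gamma_{N(t)}\big(\|Z_{N(t)}\|+\|w_t\|_\infty\big).\tag{3.2}$$

Since $N(t)\ge t/\gamma_0$, Burkholder's inequality gives, for every $p\ge2$,

$$E(M_t^p|\mathscr F_{N(t)})\le C_p\,t^{-p\min(\alpha,b/2)}.\tag{3.3}$$

As $t_k\ge k$ and $\beta_k=O(\ln k)$, it follows that

$$P\Big(\sup_{t\ge t_k}M_t>\delta\,\Big|\,\mathscr G_k\Big)\ \text{is negligible for every }\delta>0.\tag{3.4}$$

For large active $k$, the gains in period $k$ are smaller than $1/m_k$. Hence $w_{t_k}$ consists exactly of the kicks (2.2), and it is independent of $\mathscr G_k$. For the other large integers $t$, we have $w_t=0$. Represent the vectors $\xi_{k,i}/\sqrt{m_k}$ as the increments of a Brownian motion $B$. Then

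$$\Big\|w_{t_k}-\sqrt{2/\beta_k}\,B\Big\|_\infty\le u_k\sqrt{2m_k/\beta_k}+\sqrt{2/\beta_k}\sup_{|\theta-\theta'|\le1/m_k}\|B_\theta-B_{\theta'}\|.\tag{3.5}$$

The first term on the right bounds the sum of all the discarded vectors, and it tends to $0$. The second exceeds $\delta$ with probability at most $Cm_k\exp(-\delta^2m_k\beta_k/C)$, which is negligible. Also, $\|w_t\|_\infty$ has bounded moments of every order.

*Proof of* (i). We apply Schilder's theorem [2, Theorem 5.2.3] to $\sqrt{2/\beta_k}\,B$. By the contraction principle, $\Psi(x,\sqrt{2/\beta_k}\,B)$ satisfies the large deviation principle at speed $\beta_k$, with the action that defines $I$. By (3.2), (3.4) and (3.5), the same bounds hold for the algorithm during an active period. They are uniform over starting points in a compact set, by a finite covering and the Lipschitz property of $\Psi$. The continuity of $I$ gives (i).

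*Proof of* (ii). If $a$ is a regular value, $\Phi$ maps $\{V\le a\}$ into a compact subset of $\{V<a\}$. By (3.2), the sequence $(Z_{N(s)})$ cannot leave $\{V\le a\}$ while $w_s=0$ and $M_s$ is small. We apply this to finitely many regular values, less than $\delta/2$ apart, which span $V(\mathscr K)$. Another use of (3.2) gives both conclusions. The statement about pauses follows from (3.4).

*Proof of* (iii). The action of a path is at least $\max V\circ\varphi-V(\varphi(0))$. This proves (iii) for one active period, and (ii) proves it for one pause. For $i$ periods, we discretize the successive increments of $V$ and multiply the conditional bounds. Before the level is reached, the algorithm remains in a compact set.

*Proof of* (iv). Put $L=\sqrt{1+V}$. This function is Lipschitz, because $\|\nabla V\|^2\le CV$. By (A1)(ii), $\|\nabla L\|$ is bounded below outside a compact set. Following the gradient flow, we obtain $\|z\|\le CL(z)$. Condition (A1)(ii) also gives $V\circ\Phi\le e^{-c}V+C$ for some $c>0$. By (3.2), there is therefore a $\vartheta<1$ such that, for large $t$,

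$$L(Z_{N(t+1)})\le\vartheta L(Z_{N(t)})+C(1+M_t+\|w_t\|_\infty).$$

This proves the moment bound.

Now iterate this inequality over the $i=\lceil\beta_k^2\rceil$ unit intervals preceding $t_k$. The event $\vartheta^iL(Z_{N(t_k-i)})>1$ has negligible probability, by Markov's inequality. So does the event that some $M_t$ exceeds $1$ on these intervals. The event that some $\|w_t\|_\infty$ exceeds $x$ there has exponent at least $x^2/4$. Outside these events, $L(Y_k)\le C(1+x)$. Hence $q(a)\to\infty$. □

### 3.3. *Proof of Proposition 6*

#### 3.3.1. *Reduction to three inequalities*

Consider a sequence of indices $k\to\infty$, and events $E_k\in\mathscr G_k$ of positive probability on which $Y_k$ converges uniformly to a point $x_0\in D$. Passing to a subsequence, let

$$\ell=\lim-\beta_k^{-1}\ln E(\tau_k\wedge S_k|E_k).$$

We shall prove:

(a) $\ell\ge-\Lambda$;

(b) $\ell\ge r-V(x_0)$ if $x_0\in G$;

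(c) $\ell>0$ if $x_0\in G$.

By compactness, (a) gives $E(\tau_k\wedge S_k|\mathscr G_k)\le e^{(\Lambda+o(1))\beta_k}$ on $\{Y_k\in D\}$. To deduce part (i), we may take $\Lambda<\Lambda_1<\Lambda''<\Lambda'$. By Markov's inequality, each successive stretch of $\lceil e^{\Lambda_1\beta_k}\rceil$ periods is spent in $O$ with conditional probability at most $1/2$. There are exponentially many such stretches, so (i) follows. We may thus use (i) in proving (b) and (c).

Similarly, (b) and (c) give part (ii). To obtain $g$, apply (c) along a sequence which attains the lower limit of $-\beta_k^{-1}\ln\operatorname{ess\,sup}_{\{Y_k\in G\}}E(\tau_k\wedge S_k|\mathscr G_k)$.

All expectations below are conditional on $E_k$. We put $F=0$ in the proof of (a), and $F=V-V(x_0)$ in the proof of (b).

#### 3.3.2. *Occupation measures*

For $i\ge0$, let $\mathscr T_i$ be the set of $l\in(k,k+S_k-i]$ such that the periods $l,\dots,l+i-1$ are all active. Consider the measure on $K$

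$$E\sum_{l\in\mathscr T_i,\ l\le k+\tau_k}\delta_{Y_l}.$$

By a diagonal extraction over a countable base [2, Theorem 4.1.11 and Lemma 4.1.23], we may assume that for each $i$ these measures satisfy the large deviation bounds. Their rate functions $W_i:K\to[-\Lambda',\infty]$ are lower semicontinuous and increase with $i$. Set $W=W_0$ and $U=\sup_iW_i$. Then $\ell=\min W$.

The event $\{l\le k+\tau_k\}$ belongs to $\mathscr G_l$, and $\beta_l/\beta_k\to1$ uniformly on $\mathscr T_0$. So Lemma 5(i) shows that appending an active period adds $I$ to the rate function. This holds for lower bounds on open sets and for upper bounds on compact sets.

If $l\in\mathscr T_{i+1}$, then $l+1\in\mathscr T_i$. Hence $W_i(y)\le W_{i+1}(x)+I(x,y)$ for $x\in K$ and $y\in O$. By lower semicontinuity, this extends to $y\in K$. Thus

$$U(y)\le U(x)+I(x,y),\qquad x,y\in K.\tag{3.6}$$

We claim that

$$W\ge\min(U,F).\tag{3.7}$$

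Fix $i$. The times in $\mathscr T_0\setminus\mathscr T_i$ are of three kinds.

- The first $i$ times contribute a rate at least $F$. This is trivial for $F=0$, and otherwise follows from Lemma 5(iii).
- The last $i$ times have total mass at most $iP(\tau_k\ge S_k-i)$. This is bounded, and in the proof of (b) it is negligible by part (i).
- Any other such time $l$ has a pause among $l,\dots,l+i-1$. For large $k$, the pauses are more than $2i$ periods apart, so $l-i\in\mathscr T_i$.

Times of the third kind contribute at $y$ a rate at least $\min_x[W_i(x)+Q(x,y)]$. Here $Q(x,y)$ is the infimum of the sums of $I$ along finite sequences in $K$, with at least one step, from $x$ to $y$. The function $Q$ is continuous. By compactness and lower semicontinuity, the minimum increases with $i$ to $\min_x[U(x)+Q(x,y)]$. By (3.6), this limit is at least $U(y)$. Letting $i\to\infty$ proves (3.7).

#### 3.3.3. *A sublevel set of $U-V$*

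If $U\equiv\infty$, then (a) and (b) follow from (3.7). Otherwise $\psi=U-V$ is finite on $K$, and (3.1) and (3.6) give

$$\psi(y)\le\psi(x)+I(y,x).$$

Hence $\psi(y)\le\psi(\Phi(y))$ whenever both points are in $K$. Also, $\psi(y)\le\psi(z)+C\|y-z\|^2$ when $z\in K$ is critical. The latter bound makes $\psi$ constant along Lipschitz paths of critical points. So $\psi$ takes finitely many values at the critical points in $K$.

Let $c$ be any other real number for which the compact set

$$A=\{x\in K:\ \psi(x)\le c\}$$

is nonempty. Let $B$ be the closure of $D\setminus A$. We have three properties.

- $G\subset B$, since $\{V<r\}$ is dense in $G$.
- $\Phi$ maps $D\setminus A$ into itself, and hence maps $B$ into itself.
- $A\cap B$ contains no critical point. Indeed, a critical point $z\in A$ lies in $O$ and has $\psi(z)<c$, so it is interior to $A$.

Put

$$h=\min_{A\times B}J,\qquad A_\rho=\{x\in O:\ \operatorname{dist}(x,A)<\rho\}.$$

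#### 3.3.4. *Entrances and exits*

Among the times $l\in(k,k+\tau_k\wedge S_k]$, call $l$ an *exit* if $Y_l\in A_\rho$ and $Y_{l+1}\notin A_\rho$. Call it an *entrance* if $Y_l\notin A_\rho$ and $Y_{l+1}\in A_\rho$. Then

$$E\,\#\{\text{exits}\}\le P(Y_{k+1}\in A_\rho)+E\,\#\{\text{entrances}\}.\tag{3.8}$$

Below, $o_\rho(1)$ tends to $0$ with $\rho$.

*Step 1 (Exits).* Let $x\in A$ and $y\in D$ with $\operatorname{dist}(y,A)>\rho$. The left side of (3.8) has exponent at most

$$W_1(x)+I(x,y)\le\psi(x)+J(x,y)\le c+J(x,y).$$

Its exponent is therefore at most $c+h+o_\rho(1)$.

*Step 2 (Entrances during pauses).* Let $\mathscr U$ be an open neighborhood of the critical points in $B$, with $\overline{\mathscr U}\subset D\setminus A$. Every orbit starting in $B$ stays in $B$ and approaches the critical set. By compactness, there is a $j$ such that, for small $\delta$, every $\delta$-chain starting within $\delta$ of $B$ visits $\mathscr U$ at one of its steps $1,\dots,j$.

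Since $\mathscr U\subset B$, a chain of this kind with at least $j$ steps visits $\mathscr U$ during its last $j$ steps. For small $\delta$, it ends close to the compact set $\bigcup_{i\le j}\Phi^i(\overline{\mathscr U})$, which is disjoint from $A$. For small $\rho$ and $\delta$, it therefore does not end in $A_\rho$.

The lengths of the pauses tend to infinity, and at most $S_k$ pauses are involved. By Lemma 5(ii), their contribution to the entrances is negligible.

*Step 3 (Entrances during active periods).* By (3.7), their exponent is at least the smaller of

$$\inf[\psi(y)+J(x,y)]\qquad\text{and}\qquad\inf[F(y)+I(y,x)].\tag{3.9}$$

Both infima are over $x,y\in K$ with $\operatorname{dist}(x,A)\le\rho\le\operatorname{dist}(y,A)$.

We claim that the lower limit of the first infimum, as $\rho\to0$, is strictly larger than $c+h$. Otherwise there are $x_j\to x\in A$ and $y_j\to y\in B$ such that

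$$\psi(y_j)>c,\qquad\limsup\psi(y_j)+J(x,y)\le c+h.$$

This forces $J(x,y)=h$ and $\psi(y_j)\to c$. By lower semicontinuity, $y\in A$.

Now $(y,\Phi(y))\in A\times B$, so $h\le V(y)$. Since $h=V(y)+I(y,x)$, we obtain $h=V(y)$ and $x=\Phi(y)\in B$. Then $(x,\Phi(x))\in A\times B$, so $h\le V(x)$. Thus $V(\Phi(y))\ge V(y)$, and $y$ is a critical point in $A\cap B$. This contradiction proves the claim.

*Step 4 (Balance).* By (3.8) and Steps 1 to 3, the exits must be accounted for by the second infimum in (3.9), or by the term $P(Y_{k+1}\in A_\rho)$.

When $F=0$, both have exponent at least $0$. Therefore

$$c+h\ge0.\tag{3.10}$$

Now let $x_0\in G$ and $F=V-V(x_0)$. Then $F(y)+I(y,x)=J(x,y)-V(x_0)$, so the second infimum is at least $h-V(x_0)-o_\rho(1)$. Since $x_0\in B$, the term $P(Y_{k+1}\in A_\rho)$ obeys the same bound when $k$ is active. When $k$ is a pause, it is negligible by Step 2. Therefore

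$$c\ge-V(x_0).\tag{3.11}$$

#### 3.3.5. *Conclusion*

*Proof of* (a). Let $z\in K$ and $\epsilon>0$, and take an admissible $c>\psi(z)$. The gradient flow retracts $\mathbb R^d$ onto $D$, so $D$ is path connected. By the definition of $\Lambda$, there is thus a path in $D$ from $z$ to $\operatorname{Argmin}V$ on which $V\le V(z)+\Lambda+\epsilon$.

This path goes from $A$ to $B$, so it contains a point $y\in A\cap B$. Hence

$$h\le J(y,\Phi(y))=V(y)\le V(z)+\Lambda+\epsilon.$$

Letting $c\downarrow\psi(z)$ and $\epsilon\downarrow0$ in (3.10) gives $U(z)\ge-\Lambda$. By (3.7), $W\ge-\Lambda$.

*Proof of* (b). By (3.11), $\psi\ge-V(x_0)$ on $K$. By (3.7), $W\ge V-V(x_0)\ge r-V(x_0)$.

*Proof of* (c). By the preceding inequality, it suffices to show that $W(y)>0$ when $V(y)=V(x_0)=r$. Consider the position one period before a visit near $y$. Its rate function is at least $V-r$ on $K$, and this includes the initial position $x_0$.

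Active periods therefore contribute a rate at least

$$\min_{x\in K}[V(x)-r+I(x,y)]=\min_{x\in K}I(y,x).$$

This is positive, because $\Phi(y)\notin K$.

For pauses, choose $\epsilon>0$ such that $[r-\epsilon,r+\epsilon]$ contains no critical value. For small $\delta$, a long $\delta$-chain starting in $\{V\le r+\epsilon\}$ ends in $\{V\le r-\epsilon\}$. So pauses contribute a rate at least $\epsilon$. □

### 3.4. *Proof of Theorem 1*

We prove that $q(a)\ge a$ for all $a>0$. The theorem then follows from Lemma 5(iii) with $i=1$, by splitting the values of $V(Y_k)$ into small intervals.

Let $R_0$ be the largest element of $[0,\infty]$ such that

$$q(a)\ge\min(a,R_0)\qquad\text{for all }a>0.\tag{3.12}$$

Suppose that $R_0<\infty$. Choose $r>R_0$ such that $(R_0,r]$ contains no critical value. By Lemma 5(iv), we can choose $R$ in Section 3.1.2 with $q(R-1)>\Lambda'+R_0+1$.

*Step 1: $q(r)>R_0$.* Let $\Lambda<\Lambda''<\Lambda'$ and $S=\lceil e^{\Lambda''\beta_k}\rceil$. We decompose according to the last visit to $G$:

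$$\begin{aligned}P(V(Y_k)>r)\le{}&\sum_{l=k-S}^kP(V(Y_l)\ge R)+P(Y_{k-S}\in D,\ \tau_{k-S}\ge S)\\&+\sum_{i=1}^SP(Y_{k-i}\in G,\ \tau_{k-i}\ge i).\end{aligned}$$

The first sum has exponent at least $R_0+1$. The second term is negligible by Proposition 6(i).

For large $k$ we have $S\le S_{k-i}$. By Markov's inequality and Proposition 6(ii), the $i$th term of the last sum is at most

$$\frac1i\,E\Big[1_{\{Y_{k-i}\in G\}}\exp\big(-\beta_k[\max\{r-V(Y_{k-i}),g\}-o(1)]\big)\Big].$$

Now $\sum_{i\le S}1/i=O(\beta_k)$. By (3.12), the last sum thus has exponent at least

$$\min_{0\le a\le r}\big[\min(a,R_0)+\max(r-a,g)\big]\ge\min(r,R_0+g)>R_0.$$

*Step 2: $q(a)\ge\min(a,q(r))$ for $R_0<a<r$.* Take $a_0\in(R_0,a)$ and an integer $i$. If $V(Y_k)>a$, the values $V(Y_l)$ for $k-2i-1\le l\le k$ fall into one of three cases.

1. One of them exceeds $r$. This has exponent at least $q(r)$.

2. One of them is less than $a_0$. By (3.12) and Lemma 5(iii), this has exponent at least
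$$\min_{0\le a'\le a_0}[\min(a',R_0)+a-a']=a-(a_0-R_0).$$

3. All lie in $[a_0,r]$. The band $\{a_0\le V\le r\}$ is compact and has no critical point. So there is an $\epsilon>0$ such that, in the band, $I(x,y)<\epsilon$ implies $V(y)\le V(x)-\epsilon$. With (3.1), this gives $V(y)-V(x)\le2I(x,y)-\epsilon$ throughout the band. For large $k$, at least $i$ consecutive periods among those considered are active. By Lemma 5(i), this case has exponent at least $(i\epsilon-r)/2$.

We let $i\to\infty$ and then $a_0\downarrow R_0$, which completes Step 2.

The inequality $q(a)\ge\min(a,q(r))$ also holds for $a\le R_0$ by (3.12), and for $a\ge r$ by monotonicity. Since $q(r)>R_0$, this contradicts the definition of $R_0$. □

### 3.5. *Proof of Theorem 2*

#### 3.5.1. *A long stretch without kicks*

We choose an index $k'=k'(n)\to\infty$ as follows.

- For the full schedule, $k'=k(n)-\lceil(\ln k(n))^2\rceil$.
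- For a sparse schedule in parts (i) and (iii), $k'$ is the last index with $t_{k'}\le\theta s_n$. Here $\theta\in(0,1)$ is fixed.
- In part (ii), $k'$ is the last index with $t_{k'}\le s_{\lfloor n^{1/4}\rfloor}$.

An active period $k$ contains a nonzero kick with probability at most $p_k$. In the last two cases, the periods $k',\dots,k(n)$ meet a bounded number of blocks. Block $j$ has at most $\ln j$ active periods, each of index at least $j$. By (A4)(ii), in all three cases, the probability of a nonzero kick in these periods tends to $0$.

Put $n'=N(t_{k'})$. By Theorem 1, $V(Z_{n'})\to0$ in probability. By Lemma 5(ii) and (3.4), $\max_{n'\le j\le n}\|Z_j-z^*\|\to0$ in probability. Hence there is a deterministic sequence $\rho_n\downarrow0$ such that the event

$$\Omega_n=\Big\{\zeta_j=0\ \text{for }n'<j\le n,\ \text{ and }\max_{n'\le j\le n}\|Z_j-z^*\|\le\rho_n\Big\}$$

has probability tending to $1$.

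#### 3.5.2. *Comparison with a weakly disturbed algorithm*

Fix $\lambda'\in(0,\lambda)$. Cutting off the Taylor remainder of $V$ outside a small ball, we obtain a $C^3$ function $\widetilde V$ equal to $V$ near $z^*$. Its Hessian is bounded and has all eigenvalues at least $\lambda'$.

In parts (i) and (ii), set $\widetilde\varepsilon_{j+1}=\varepsilon_{j+1}$ if $\|Z_j-z^*\|\le\rho_j$. Otherwise, let $\widetilde\varepsilon_{j+1}$ be a new independent $\mathscr N(0,\Gamma)$ vector. In the enlarged filtration, this noise satisfies (A2)(ii), and its conditional covariance converges almost surely to $\Gamma$. In part (iii), set $\widetilde\varepsilon=0$. Define

$$\widetilde Z_1=z^*,\qquad\widetilde Z_{j+1}=\widetilde Z_j+\gamma_j[-\nabla\widetilde V(\widetilde Z_j)+r_{j+1}]+\sigma_j\widetilde\varepsilon_{j+1}.$$

The time-one map for $\widetilde V$ is a strict contraction. So (3.2) and (3.3), applied to this algorithm, show that $\widetilde Z_j\to z^*$ almost surely.

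For large $n$, on $\Omega_n$, the sequences $Z$ and $\widetilde Z$ obey the same recursion between $n'$ and $n$. Each step contracts distances by the factor $1-\lambda'\gamma_j$. Therefore

$$\|Z_j-\widetilde Z_j\|\le\|Z_{n'}-\widetilde Z_{n'}\|\,e^{-\lambda'(s_j-s_{n'})},\qquad n'\le j\le n.\tag{3.13}$$

The first factor on the right tends to $0$ in probability.

If $\alpha<1$, the exponential at $j=n$ is smaller than every negative power of $n$. This proves (iii), where $\widetilde Z\equiv z^*$. If $\alpha=1$, the exponential is $O(n^{-\lambda'(1-\theta)\gamma_0})$. By (A4)(iii), we can choose $\lambda'$ and $\theta$ so that it is $o(n^{-b/2})$. In both cases,

$$\sqrt{v(n)}\,(Z_n-\widetilde Z_n)\to0\quad\text{in probability.}$$

We now apply the central limit theorem for weakly disturbed algorithms [15, Theorem 1]. For our gains, it requires:

- a drift equal to $-H(z-z^*)+O(\|z-z^*\|^2)$ near $z^*$;
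- a martingale noise with a bounded conditional moment of order larger than $2$, whose conditional covariance tends to $\Gamma$;
- $E[v(n)\|r_{n+1}\|^2]\to0$, and $2\lambda\gamma_0>b$ if $\alpha=1$.

Its conclusion is that $\sqrt{v(n)}(\widetilde Z_n-z^*)\Rightarrow\mathscr N(0,\Sigma)$ given $\{\widetilde Z_n\to z^*\}$. All the requirements hold, and this event has probability $1$. This proves (i).

For (ii), we use the theorem of Polyak and Juditsky [16, Theorem 2]. It applies to the strongly convex function $\widetilde V$, the noise $\widetilde\varepsilon$ and the gains $\gamma_0n^{-\alpha}$ with $1/2<\alpha<1$. It gives

$$n^{-1/2}\sum_{j\le n}(\widetilde Z_j-z^*)\Rightarrow\mathscr N(0,H^{-1}\Gamma H^{-1}).$$

It remains to bound $n^{-1/2}\sum_{j\le n}\|Z_j-\widetilde Z_j\|$. The terms with $j>n^{1/3}$ contribute $o(1)$ in probability, by (3.13). The others contribute $O(n^{-1/6})$ in probability, by Lemma 5(iv) and the convergence of $\widetilde Z$. □

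### 3.6. *Proof of Theorem 3*

We may assume $e_n>0$. Choose nondecreasing integers $m_k\to\infty$, growing so slowly that

$$m_{2k}\le m_k+1,\qquad m_k^5\le\ln k\ \text{ for large }k,\qquad m_{k(n)}^4e_n\to0.$$

For large $k$, set

$$\beta_k=\frac{\ln k}{m_k},\qquad u_k^2=\frac{\ln k}{m_k^3},\qquad\delta_k=\exp\Big(-\frac{\ln k}{m_k^4}\Big).$$

Then (A3) holds for every $V$. Since $p_k\le Cm_ke^{-u_k^2/4}\le Ce^{-u_k^2/5}$, so does (A4)(ii).

We have $\delta_k\to0$. As $\ln k(n)\sim(1-\alpha)\ln n$, we also have $\delta_{k(n)}\le n^{-e_n}$ for large $n$. Moreover, for every $a>0$, each of $p_k$, $e^{-a\beta_k}$ and $k^{-a}$ is eventually smaller than any given power of $\delta_k$.

By (2.3), there are $r,c'>0$ such that $V\circ\Phi\le V-c'V^\mu$ on $\{V\le r\}$. Write $k=k(n)$, $\delta=\delta_k$ and $i=\lceil\delta^{-\mu-1}\rceil=o(k)$. Let $\Omega'$ be the event that

$$V(Y_{k-i})\le r,\qquad\text{and}\qquad w_l=0,\quad M_l\le\delta^{\mu+1}\quad\text{for }k-i\le l\le k.$$

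Theorem 1, (3.3) and the bound on $p_l$ give $1-P(\Omega')=O(\delta^2)$.

On $\Omega'$, by (3.2), as long as $V(Y_l)\le r$,

$$V(Y_{l+1})\le V(Y_l)-c'V(Y_l)^\mu+C\delta^{\mu+1}.$$

For large $k$, the value $V(Y_l)$ thus decreases by at least $c'\delta^\mu/2$ in each period while it exceeds $\delta$. It cannot pass in one period from below $\delta$ to above $2\delta$. By the choice of $i$, we get $V(Y_k)\le2\delta$. Another use of (3.2) gives $V(Z_n)\le3\delta$.

By Lemma 5(iv), $\sup_nE[V(Z_n)^2]<\infty$. The Cauchy–Schwarz inequality now gives

$$E[V(Z_n)]\le3\delta+C(1-P(\Omega'))^{1/2}=O(\delta).\qquad\square$$

### 3.7. *Proof of Theorem 4*

We first show that (2.4) allows only a bounded number of appreciable jumps per unit of time. We then show that such a noise cannot detect a thin cliff in the potential, however high the cliff is.

It suffices to treat $d=1$. For larger $d$, we add $\frac12\sum_{i\ge2}(z^i)^2$ to the potential and look at the first coordinate. We keep the notation $N(t)$, and call $\{N(k),\dots,N(k+1)\}$ the $k$th *window*. Note that $N(k)\ge k/\sup\gamma_n$.

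#### 3.7.1. *The noise has few jumps*

Let

$$\Delta_k=\max_{N(k)\le m<n\le N(k+1)}|\zeta_{m+1}+\dots+\zeta_n|.$$

Let $(X_n)$ be the algorithm for the quadratic potential. In the $k$th window, set $\pi_n=\prod_{j=N(k)}^{n-1}(1-\gamma_j)$. For large $k$, we have $1/4\le\pi_n\le1$ and

$$X_n/\pi_n-X_{N(k)}=\sum_{N(k)<j\le n}\zeta_j/\pi_j.$$

Etemadi's inequality [5] states that partial sums $\Sigma_n$ of independent variables satisfy

$$P(\max_n|\Sigma_n|\ge3\delta)\le3\max_nP(|\Sigma_n|\ge\delta).$$

With (2.4), it shows that the maximum of $|X_n|$ over the window exceeds any fixed $\delta$ with probability $O(k^{-a})$. Since $\sum_{m<j\le n}\zeta_j=X_n-X_m+\sum_{m\le j<n}\gamma_jX_j$, we obtain

$$P(\Delta_k>\delta)=O(k^{-a})\qquad\text{for every }\delta>0.\tag{3.14}$$

Fix an integer $\nu>1/a$. Call a window *$\delta$-regular* if it is a union of at most $\nu$ intervals of integers such that $|\zeta_{m+1}+\dots+\zeta_n|\le\delta$ whenever $m<n$ lie in the same interval.

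Cut the window each time the sum of the noise since the previous cut exceeds $\delta/2$ in absolute value. By independence and (3.14), there are $\nu$ cuts or more with probability $O(k^{-\nu a})$. By the Borel–Cantelli lemma, for each $\delta>0$, almost surely all late windows are $\delta$-regular. The integer $\nu$ does not depend on $\delta$.

#### 3.7.2. *Three potentials*

We describe a potential by its drift $-V'$. Let $f$ be smooth, and affine with negative slope outside a compact set. Assume that it has exactly three zeros $z_1<z_2<z_3$, all simple, and that $\int_{z_1}^{z_3}f<0$. The global minimum is then $z_1$. Let $L$ be a Lipschitz constant of $f$.

For small $\eta>0$, the drift $f-\eta$ has the same properties. Its zeros $z_1'<z_2'<z_3'$ satisfy

$$z_1'<z_1,\qquad\Theta:=\frac\eta{2L}<z_3'-z_1.$$

Fix a compact interval $\mathscr J\subset(z_2',z_3')$ of positive length. On it, $f-\eta>0$.

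The third drift is $f-\eta+g$. Here $g\ge0$ is smooth and supported in $[p,p+\ell]$, where $p$ lies in the middle third of $\mathscr J$ and $\ell<|\mathscr J|/6$. We require

$$\int g>-\int_{z_1'}^{z_3'}(f-\eta).$$

This drift has the same zeros as $f-\eta$, but its global minimum is $z_3'$. The numbers $p$ and $\ell$ will be chosen below. All three potentials satisfy (A1). Their depths do not depend on $g$, and can be made small by scaling $f$ and $\eta$.

Let $(x_n)$, $(x_n')$ and $(y_n)$ be the algorithms with drifts $f$, $f-\eta$ and $f-\eta+g$, driven by the same noise. We may assume that $x_n\to z_1$ and $x_n'\to z_1'$ in probability, since otherwise the theorem is proved. We show that $y_n$ does not converge to $z_3'$.

#### 3.7.3. *An event of positive probability*

Take small disjoint intervals $\mathscr I$ and $\mathscr I'$ centered at $z_1$ and $z_1'$. By stability of these zeros and Gronwall's lemma, there is a $\delta_0>0$ with the following property for large $k$. If $(x,x')$ lies in $\mathscr I\times\mathscr I'$ at time $N(k)$ and $\Delta_k\le\delta_0$, then it lies there at time $N(k+1)$, and $x_n'<z_2'$ in between.

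We now make the following choices, in this order.

1. Choose $k_0$ so that this property holds and $P(\Delta_k\le\delta_0)>0$ for all $k\ge k_0$. Require also that $(x,x')\in\mathscr I\times\mathscr I'$ at time $N(k_0)$ with probability greater than $1/2$.
2. Choose $p$ so that it is not an atom of any of $x_1',\dots,x'_{N(k_0)}$.
3. Choose $\ell$ so that $2\nu\ell\le\min(\Theta,\eta/4)$, and so that these variables all avoid $[p,p+\ell]$ with probability greater than $3/4$. Then fix $g$.
4. Choose $k_1>k_0$ so that, with positive probability, all windows $k\ge k_1$ are $(\ell/4)$-regular. Take $k_1$ large enough that the gains after $N(k_1)$ are as small as required below.

Let $\Omega_0$ be the intersection of the events in 1, 3 and 4 with the events $\{\Delta_k\le\delta_0\}$, $k_0\le k<k_1$. The events in 1 and 3 occur together with probability at least $1/4$, and depend on the noise up to time $N(k_0)$. The others depend on later, disjoint sets of noise variables. Hence $P(\Omega_0)>0$.

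On $\Omega_0$ we have $y_n=x_n'$ up to time $N(k_1)$. In particular, $y_{N(k_1)}<x_{N(k_1)}$.

#### 3.7.4. *The cliff is not detected*

We claim that, on $\Omega_0$, for every $k\ge k_1$,

$$\sum_{N(k)\le n<N(k+1)}\gamma_ng(y_n)\le2\nu\ell.\tag{3.15}$$

Consider one of the at most $\nu$ intervals of the window. Suppose that $y$ visits $[p,p+\ell]$ during it, and let $m\le m'$ be the first and last visits. From time $m$ to the end of the interval, $y$ is bounded by a constant independent of $k$. Its steps there are thus at most $\ell/2$, the gains being small.

The drift is positive on $\mathscr J$, so $y$ cannot decrease by more than $\ell/4$ during a stay in $\mathscr J$. Hence it cannot leave $\mathscr J$ on the left. If it leaves on the right, it cannot return to $[p,p+\ell]$ within the interval. So $y$ stays in $\mathscr J$ between $m$ and $m'$, and

$$\sum_{m\le n<m'}\gamma_ng(y_n)\le y_{m'}-y_m+\ell/4\le5\ell/4.$$

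The term $n=m'$ is at most $\gamma_{m'}\sup g\le\ell/2$. This proves (3.15).

Set $D_n=y_n-x_n$. The noise cancels, so

$$D_{n+1}\le D_n+\gamma_n(L|D_n|-\eta)+\gamma_ng(y_n).$$

We have $L|D|-\eta\le-\eta/2$ for $|D|\le\Theta$. Also, $D\mapsto D+\gamma_nL|D|$ is nondecreasing when $\gamma_nL\le1$. Hence $\widehat D_n=(D_n+\Theta)^+$ satisfies

$$\widehat D_{n+1}\le(\widehat D_n-\gamma_n\eta/2)^++\gamma_ng(y_n)\qquad\text{whenever }\widehat D_n\le2\Theta.$$

Suppose that $\widehat D\le\Theta$ at the start of a window $k\ge k_1$. By (3.15), $\widehat D\le\Theta+2\nu\ell\le2\Theta$ throughout the window. The gains in the window sum to at least $1/2$, so at its end

$$\widehat D\le(\Theta-\eta/4)^++2\nu\ell\le\Theta.$$

By induction, $y_n\le x_n+\Theta$ for all $n\ge N(k_1)$ on $\Omega_0$. But $P(\Omega_0)>0$, $x_n\to z_1$ in probability, and $z_1+\Theta<z_3'$. Therefore $y_n$ does not converge in probability to its global minimum $z_3'$. □

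## REFERENCES

[1] CHOW, S.-N., YANG, T.-S. and ZHOU, H. (2010). Global optimizations by intermittent diffusion. UCLA CAM Report 10-34.

[2] DEMBO, A. and ZEITOUNI, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer, New York.

[3] DIPPON, J. (1998). Globally convergent stochastic optimization with optimal asymptotic distribution. *J. Appl. Probab.* **35** 395–406.

[4] DONG, J. and TONG, X. T. (2021). Replica exchange for non-convex optimization. *J. Mach. Learn. Res.* **22**.

[5] ETEMADI, N. (1985). On some classical results in probability theory. *Sankhyā Ser. A* **47** 215–221.

[6] FREIDLIN, M. I. and WENTZELL, A. D. (1998). *Random Perturbations of Dynamical Systems*, 2nd ed. Springer, New York.

[7] GELFAND, S. B. and MITTER, S. K. (1991). Recursive stochastic algorithms for global optimization in $\mathbb R^d$. *SIAM J. Control Optim.* **29** 999–1018.

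[8] HAJEK, B. (1988). Cooling schedules for optimal annealing. *Math. Oper. Res.* **13** 311–329.

[9] KONTOYIANNIS, I. and MEYN, S. (2026). Fast PAC global optimization via restarted Langevin: exploration, exploitation, and degenerate cooling. arXiv:2609.06196.

[10] KUSHNER, H. J. (1987). Asymptotic global behavior for stochastic approximations and diffusions with slowly decreasing noise effects: global minimization via Monte Carlo. *SIAM J. Appl. Math.* **47** 169–185.

[11] MÁRQUEZ, D. (1997). Convergence rates for annealing diffusion processes. *Ann. Appl. Probab.* **7** 1118–1139.

[12] MARYAK, J. L. and CHIN, D. C. (2001). Global random optimization by simultaneous perturbation stochastic approximation. In *Proceedings of the 2001 Winter Simulation Conference*.

[13] MICLO, L. (2025). On the convergence of global-optimization fraudulent stochastic algorithms. *Ann. H. Lebesgue* **8** 569–587.

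[14] PAVLYUKEVICH, I. (2008). Simulated annealing for Lévy-driven jump-diffusions. *Stochastic Process. Appl.* **118** 1071–1105.

[15] PELLETIER, M. (1998). Weak convergence rates for stochastic approximation with application to multiple targets and simulated annealing. *Ann. Appl. Probab.* **8** 10–44.

[16] POLYAK, B. T. and JUDITSKY, A. B. (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* **30** 838–855.

[17] PUHALSKII, A. A. (2021). Large deviation limits of invariant measures. arXiv:2006.16456.

[18] TANG, W. and ZHOU, X. Y. (2021). Simulated annealing from continuum to discretization: a convergence analysis via the Eyring–Kramers law. arXiv:2102.02339.

[19] YIN, G. (1999). Rates of convergence for a class of global stochastic optimization algorithms. *SIAM J. Optim.* **10** 99–120.
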